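# What Speculative Search Must Preserve: Sharp Thresholds for the Final Score of Beam Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative search keeps a small model's reasoning thoughts when they pass a score threshold and regenerates the rest with a large model. Its guarantee is that the mean score of a generated thought does not fall. However, a search returns a selected path, and we show that this guarantee can forfeit the entire benefit of searching. We ask which step-wise condition protects the returned path. For independent continuous scores, exactly one rank-weighted notion of thought quality does so, at any given beam size and depth. The associated threshold is the expected score of the thought on the large model's returned path, and we compute the exact worst-case loss of every lower threshold. For arbitrary, prefix-dependent drafts, the expected best candidate score is always a safe threshold if and only if the beam size is at most the expansion width, when siblings are exchangeable. The guarantees are non-asymptotic and do not assume normality.

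## 1 Introduction

Tree search improves language-model reasoning by generating many intermediate thoughts and keeping a few. SpecSearch (Wang et al., 2025) lowers its cost by drafting thoughts with a small model and calling the large model only for drafts below a threshold. Wang et al. define a generator's quality as its mean score. Their Theorem 4.3 shows, for independent Gaussian scores, that any threshold at or above the large model's mean preserves this quality.

However, search profits from thoughts that are better than average. Accepting an average draft keeps the mean intact but removes a chance of an exceptional thought. With several nodes in the beam, the value of that chance depends on the competing nodes and on all later steps.

In this paper, we ask: **what must be preserved at each step so that the path returned at the end is no worse?** Our contributions are as follows.

1. **A Unique Notion of Quality.** Preserving one particular rank-weighted mean at each step preserves the expected final score. No other rank weighting has this property (Theorem 4.2).
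2. **Sharp Thresholds.** We give thresholds that are safe for all draft laws and have the least possible sum (Theorem 4.3).
3. **A Guarantee for Arbitrary Drafts.** A threshold computed from the current step alone protects the final score against adversarial drafts (Theorems 4.5 and 4.6).
4. **Savings at Every Width and Depth.** For Gaussian models a small distance $\Delta$ apart, in standard deviations, regenerating a fraction $O(\Delta\sqrt{\ln N})$ of the thoughts suffices, where $N$ is the expansion width (Corollary 5.1).

## 2 Related Work

**Speculative Reasoning.** Speculative decoding (Leviathan et al., 2023) preserves the output law, but the large model must verify every thought. Liao et al. (2025) analyze reward thresholds through the mean reward of one step. Cemri et al. (2025) keep one candidate per step and bound the divergence from a KL-regularized optimum under bounded likelihood ratios. Purohit et al. (2026) give accuracy bounds that decay geometrically with depth. We know of no earlier score threshold proved to preserve the expected final score of a search that keeps several nodes.

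**Branching with Selection.** Our model is a branching random walk with selection (Brunet and Derrida, 1997). Its monotonicity under stochastic dominance is known (Bérard and Gouéré, 2010, Lemma 1), and Lemma A.1 adapts that coupling. That variability helps an optimizer is the idea behind the percolation comparison of van den Berg and Kesten (1993). Rank-weighted means appear in Yaari (1987), and expectiles in Newey and Powell (1987). Our uniqueness proof is an envelope argument in the sense of Milgrom and Segal (2002).

## 3 Background

**Beam Search.** Fix a depth $K$, an expansion width $N\ge2$ and a beam size $b$. At step $k$, each beam node produces a *family* of $N$ thoughts, one per *slot*. The best $b_k=\min(b,N^k)$ resulting nodes are kept, with ties broken by slot index. The best node at depth $K$ is returned.

Like Wang et al., we take thought scores to be independent, with a law $P_k$ at step $k$. We allow any laws with finite means $\mu_k$. We add a path-level score: a node's score is the sum of the thought scores on its path. (If only the last thought counted, earlier steps would be irrelevant in this model.) Write $J(P)$ for the expected score of the returned node.

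**Speculative Search.** Each slot draws a draft score $Y_k\sim Q_k$. The draft is accepted if $Y_k\ge\beta_k$ and is otherwise replaced by a fresh sample from $P_k$. With $a_k=\Pr(Y_k\ge\beta_k)$, the slot has law
$$S_k=Q_k|_{[\beta_k,\infty)}+(1-a_k)P_k .$$
Thresholds are *safe* if $J(S)\ge J(P)$.

## 4 Preserving the Returned Path

We first explain why two natural criteria fail. We then present the right criterion, its thresholds, and the guarantee for arbitrary drafts. Proofs are in Appendix A.

### 4.1 Overview

**Motivation 1: Preserving the mean is too weak.** Take $b=1$, $N=2$, $P_k=\mathcal N(\mu_k,\sigma^2)$, $Q_k=\mathcal N(\mu_k,\sigma_q^2)$ and $\beta_k=\mu_k$. This satisfies the hypotheses of Wang et al.'s Theorem 4.3. Large-model search gains $\sigma/\sqrt\pi\approx0.56\sigma$ per step over the mean. As $\sigma_q\to0$, speculative search gains only
$$\sigma\Big(\frac1{4\sqrt\pi}+\frac1{2\sqrt{2\pi}}\Big)\approx0.34\sigma .$$

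**Motivation 2: Stochastic dominance is too strong.** Take Gaussians with equal variances and a lower draft mean. Every finite threshold gives $S_k(t,\infty)/P_k(t,\infty)\to1-a_k<1$ as $t\to\infty$. The known monotonicity therefore certifies no savings at all.

### 4.2 Search-Weighted Quality

Generate each large-model score as $P_k^{-1}(U)$, where $P_k^{-1}$ is the quantile function and the *ranks* $U$ are independent uniforms. Let $U_k^*$ be the rank of the $k$-th thought on the returned path. It is one of at most $bN$ uniforms, so it has a density $w_k\le bN$.

**Definition 4.1 (Search-Weighted Quality).** For a score law $G$, set
$$\Lambda_k(G)=\int_0^1G^{-1}(u)\,w_k(u)\,du,\qquad g_k=\Lambda_k(P_k).$$

Thus $g_k$ is the expected score of the $k$-th thought that the large-model search ends up using. For $b=1$, the weight is the familiar $Nu^{N-1}$. For $b\ge2$, it generally depends on all of $P_1,\dots,P_K$. It never depends on the small model.

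**Theorem 4.2 (Sufficiency and Uniqueness).**

(a) For all laws $S_1,\dots,S_K$,
$$J(S)\ge J(P)+\sum_k\big(\Lambda_k(S_k)-\Lambda_k(P_k)\big).$$

Suppose further that every $P_k$ is atomless.

(b) Let $v_1,\dots,v_K$ be bounded probability densities on $(0,1)$. Suppose that $J(S)\ge J(P)$ whenever $\int S_k^{-1}v_k\ge\int P_k^{-1}v_k$ for all $k$. Then $v_k=w_k$ almost everywhere, for every $k$.

(c) Let $S^t_k$ have quantile function $(1-t)P_k^{-1}+tS_k^{-1}$. Then $J(S^t)\ge J(P)$ for all $t\in[0,1]$ if and only if $\sum_k\Lambda_k(S_k)\ge\sum_k g_k$.

Part (a) holds however far $S$ is from $P$, even though the two searches may select entirely different nodes.

### 4.3 Sharp Rejection Thresholds

**Theorem 4.3 (Exact Worst-Case Loss).** For all draft laws and thresholds,
$$J(S)\ge J(P)+\sum_k\mathbb E\big[(Y_k-g_k)\mathbf 1\{Y_k\ge\beta_k\}\big].\tag{1}$$
Moreover:

(a) Thresholds $\beta_k\ge g_k$ are safe for all draft laws. Any thresholds that are safe for all draft laws satisfy $\sum_k\beta_k\ge\sum_kg_k$.

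(b) If $\beta_k\le g_k$ for all $k$, then $\min_QJ(S)=J(P)-\sum_k(g_k-\beta_k)$.

(c) We have $\mu_k\le g_k$. Hence the mean threshold has worst-case value $\sum_k\mu_k$, the value of a single chain with no search.

(d) Suppose the thresholds $g_k$ are computed from estimates $\hat P_k$ in place of $P_k$. Then the loss is at most $2bN\sum_kd(P_k,\hat P_k)$, where $d$ is the 1-Wasserstein distance.

By (d), the thresholds can be obtained by simulating beam search on logged scores, without further model calls. When scores descend by a common shift, one number suffices.

**Corollary 4.4 (Necessary and Sufficient Margin).** Let the large and small models score $\mu_k+\xi$ and $\mu_k+\eta$, where the laws of $\xi$ and $\eta$ do not depend on $k$. Let $\beta_k=\mu_k+t$. Write $v_P=(J(P)-\sum_k\mu_k)/K$, and define $v_S$ likewise from $J(S)$.

(a) The margin $t$ is safe for every law of $\eta$ if and only if $t\ge v_P$.

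(b) If $\xi$ is $\sigma$-sub-Gaussian, then $v_P\le\sigma\sqrt{2\ln N}$ for all $b$ and $K$.

(c) If $0<\Pr(\eta\ge t)<1$ and $\mathbb E[\eta\mid\eta\ge t]\ge v_S$, then $t$ is safe for this $\eta$.

Part (c) can be checked without running the large-model search. It asks that accepted drafts be as good, on average, as the thoughts on the speculative search's own returned path.

### 4.4 Theoretical Guarantee for Arbitrary Drafts

We now relax the model in three ways.

- **Drafts.** Their scores are integrable but otherwise arbitrary, and may depend on the whole history.
- **Siblings.** The large-model scores in a family need only be exchangeable. Families within a step are i.i.d. and independent of the history and the drafts. A rejected slot receives its coordinate of the family's score vector.
- **Aggregation.** Node scores may be sums, or products of thought scores in $(0,1]$ as in Lightman et al. (2023).

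Given the current beam, let $M_k$ be the best node score that a full large-model expansion would produce. Let $c_k$ be the unique solution of
$$\mathbb E(c_k-M_k)_+=\kappa\,\mathbb E(M_k-c_k)_+,\qquad\kappa=\max(1,b/N),\tag{2}$$
where expectations are conditional on the beam. This is an expectile of $M_k$. **For $b\le N$, it is simply $c_k=\mathbb EM_k$.** It requires no knowledge of later steps.

**Theorem 4.5 (Safety at Every Depth).** Suppose every draft accepted at step $k$ has node score at least $c_k-e_k$, where $e_k\ge0$ may depend on the history and the drafts. Then the expected final score is at least $J(P)-\sum_k\mathbb Ee_k$.

**Theorem 4.6 (Sharpness).** Consider sums of scores.

(a) If later scores are deterministic, every threshold below $\mathbb EM_k$ loses against some drafts. This holds at every beam and for every current score law.

(b) For every $b>N$, there are exchangeable score laws and drafts for which the threshold $\mathbb EM_k$ strictly lowers the expected final score.

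(c) For every $b\ge2N$, this happens even with independent siblings.

Wang et al. use $N=6$ and $b=2$. Their implementation averages past maxima, as a conservative estimate of the mean. Our theorems show that the expected maximum is itself the right target in this regime. Any underestimate by their moving average enters through $e_k$.

## 5 Gaussian Case Study

Thresholds that are safe against all drafts are necessarily cautious. When the draft law is known, Theorem 4.2 can certify much larger savings.

**Corollary 5.1 (Few Large-Model Calls Suffice).** Let $P_k=\mathcal N(\mu_k,\sigma^2)$ and $Q_k=\mathcal N(\mu_k-\Delta\sigma,\sigma^2)$, with $\Delta>0$. Let $\beta_k$ be the $\rho$-quantile of $Q_k$, with $\rho\le1/2$. These thresholds are safe for every $b$ and $K$ provided that
$$\ln(1+\rho)\ge\Delta\big(2+\sqrt{2\ln(2N)}\big).$$

For example, with $N=6$ and $\Delta=0.05$, regenerating 24% of the thoughts is safe at every beam size and depth.

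## 6 Conclusion

To protect the returned path, a speculative generator should be judged at the ranks that the search actually uses. This gives a unique rank-weighted quality and sharp thresholds.

Our results concern evaluator scores rather than answer correctness, and we report no experiments. Like the original analysis, they assume that the large model's score law depends on the step and not on the prefix. For independent siblings, whether $\mathbb EM_k$ is always safe remains open for $N<b<2N$.

## A Theoretical Analysis

### A.1 Proof for Theorem 4.2

**Lemma A.1 (Replay).** Give each slot of the $P$-search, besides its rank $U$, an independent variable $R$ whose law depends only on the step. Suppose $f_k(U,R)$ has law $S_k$ at step $k$. Then
$$J(S)\ge\sum_k\mathbb Ef_k(U_k^*,R_k),$$
where $R_k$ is a copy of the step-$k$ variable that is independent of $U_k^*$.

*Proof.* Give each node of the $P$-search a *second score*, the sum of the values $f_k(U,R)$ on its path. Let $y^k$ list the second scores of its beam after step $k$, in decreasing order.

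Construct another beam search as follows. At step $k$, its $i$-th best node receives the $N$ values $f_k(U,R)$ from the family of the $P$-beam node with the $i$-th largest second score. This matching is determined by earlier steps. The values are therefore i.i.d. with law $S_k$ and independent of the past, so the new search is an $S$-search.

Let $x^k$ be its sorted beam, and suppose $x^{k-1}\ge y^{k-1}$ coordinatewise. Each of its candidates then scores at least the second score of the matched candidate. It keeps its best $b_k$ candidates, while the $P$-search keeps some $b_k$ candidates. Hence $x^k\ge y^k$.

By induction, $x^K_1$ is at least the second score of the path returned by the $P$-search. That path is determined by the ranks alone. Taking expectations finishes the proof. ∎

**Part (a).** Take $f_k=S_k^{-1}(U)$ and use $J(P)=\sum_kg_k$.

**A derivative formula.** Suppose the $P_k$ are atomless. Let $h_k$ be integrable, with $P_k^{-1}+th_k$ nondecreasing for small $t>0$. Let $S^t$ denote the resulting laws. Run the $S^t$-search on the same ranks, indexing slots by step, parent position and child. Let $U_k^t$ be the ranks on its returned path. Applying (a) in both directions gives
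$$\sum_k\mathbb Eh_k(U_k^*)\le\frac{J(S^t)-J(P)}t\le\sum_k\mathbb Eh_k(U_k^t).$$

Almost surely, the finitely many comparisons in the $P$-search are strict. Thus $U_k^t=U_k^*$ for all sufficiently small $t$. Also, $|h_k(U_k^t)|$ is bounded by the sum of $|h_k(U)|$ over the slots of step $k$. Dominated convergence gives
$$\lim_{t\downarrow0}\frac{J(S^t)-J(P)}t=\sum_k\int h_kw_k.\tag{3}$$

**Part (b).** Fix $k$ and a bounded Lipschitz function $\psi$. Set
$$h_k=\psi(P_k^{-1})-\int\psi(P_k^{-1})v_k,$$
and set $h_l=0$ for $l\ne k$. For small $t$, this perturbation is admissible and leaves every $v$-weighted mean unchanged. The hypothesis and (3) give $\int\psi(P_k^{-1})(w_k-v_k)\ge0$. Replacing $\psi$ by $-\psi$ gives equality.

So $P_k^{-1}$ maps the two densities to the same law. Since $P_k$ is atomless, its distribution function is a left inverse of $P_k^{-1}$. Hence $v_k=w_k$ almost everywhere.

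**Part (c).** Sufficiency follows from (a), since $\Lambda_k$ is linear in the quantile function. Necessity follows from (3) with $h_k=S_k^{-1}-P_k^{-1}$. ∎

### A.2 Proof for Theorem 4.3 and Corollary 4.4

In Lemma A.1, let $R$ be the draft score. Let $f_k=R$ if $R\ge\beta_k$, and $f_k=P_k^{-1}(U)$ otherwise. Then
$$\mathbb Ef_k(U_k^*,R_k)=(1-a_k)g_k+\mathbb E[Y_k\mathbf 1\{Y_k\ge\beta_k\}],$$
which proves (1).

Each summand in (1) is at least $-(g_k-\beta_k)_+$. Drafts identically equal to $\beta_k$ give $J(S)=\sum_k\beta_k$. These two facts prove (a) and (b).

For (c), apply the lemma with $S=P$, using a fresh sample from $P_k$ at step $k$ and the original scores elsewhere. This gives $J(P)\ge J(P)-g_k+\mu_k$.

For (d), Theorem 4.2(a) and the bound $w_k\le bN$ give, for any two sequences of laws,
$$|J(G)-J(G')|\le bN\sum_kd(G_k,G_k').$$
Let $\hat S$ use the same drafts and thresholds as $S$, but regenerate from $\hat P$. Then $d(S_k,\hat S_k)\le d(P_k,\hat P_k)$, and $J(\hat S)\ge J(\hat P)$ by (a). Apply the displayed bound to $(S,\hat S)$ and to $(P,\hat P)$. ∎

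For the corollary, let $a=\Pr(\eta\ge t)$. If $a=0$, then $S=P$. Otherwise, (1) becomes
$$v_S\ge(1-a)v_P+a\,\mathbb E[\eta\mid\eta\ge t].$$
This proves (c) and sufficiency in (a). Taking $\eta\equiv t$ proves necessity.

For (b), embed the search in a complete $N$-ary tree. Its centered score is at most the maximum of $N^K$ variables that are each $\sigma\sqrt K$-sub-Gaussian. This maximum has mean at most $K\sigma\sqrt{2\ln N}$. ∎

### A.3 Proof for Theorem 4.5

**The value of a beam.** Let $W_k(x)$ be the expected final score when the large model continues from beam scores $x$ after step $k$. For products, we allow all positive vectors $x$. For a vector $z$ of candidate scores, set
$$\Psi_k(z)=\max_{|I|=b_k}W_k(z_I).$$

We have $W_K(x)=\max_ix_i$. If $W_k$ is symmetric and nondecreasing, the best $b_k$ candidates attain the maximum defining $\Psi_k$. Then
$$W_{k-1}(x)=\mathbb E\Psi_k\big((x_i\circ\xi_{ij})_{i,j}\big),$$
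where $\xi_{ij}$ are the thought scores and $\circ$ is addition or multiplication. The argument of $\Psi_k$ is affine and nondecreasing in $x$. By backward induction, $W_k$ and $\Psi_k$ are symmetric, nondecreasing and **convex**. For sums, they commute with adding a constant to all coordinates. For products, they are positively homogeneous, and hence subadditive.

Fix $k$, drop its subscript, and write $m=b_k$. Set $L=1$ for sums and $L=W(\mathbf 1)\le1$ for products. In both cases,
$$\Psi(z+t\mathbf 1)\le\Psi(z)+Lt\qquad(t\ge0).\tag{4}$$

Let $\mathbf 1_{[j]}$ indicate the first $j$ coordinates. We claim that if $x_1=\dots=x_j=\max_ix_i$, then
$$W(x+t\mathbf 1_{[j]})\ge W(x)+Ltj/m\qquad(t\ge0).\tag{5}$$

To see this, take a subgradient $\gamma$ at $x$, averaged over the permutations that fix $x$. The subgradient inequality for a swap of two coordinates gives $(\gamma_i-\gamma_l)(x_i-x_l)\ge0$. Hence $\gamma_1=\dots=\gamma_j=\max_i\gamma_i$.

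For sums, $\sum_i\gamma_i=1$. For products, homogeneity, symmetry and convexity give $\gamma\cdot x=W(x)\ge W(\bar x\mathbf 1)=L\bar x$, where $\bar x$ is the mean coordinate. In both cases $\gamma_1\ge L/m$, which proves (5).

**One step.** Condition on the history and the drafts. Suppose $r_i$ drafts are accepted in family $i$, and $r=\sum_ir_i$. Let $X$ be the node scores of a full large-model expansion, with maximum $M$. Let $X'$ be $X$ with the accepted slots set to $c$. By monotonicity and (4), the actual next beam has value at least $\Psi(X')-e$.

By exchangeability and the symmetry of $\Psi$, we may take the accepted slots of family $i$ to be a uniform $r_i$-subset, independent of $X$. This does not change $\mathbb E\Psi(X')$.

*Case $M\le c$.* Here $X'\ge X$, and the top $j=\min(r,m)$ entries of $X'$ equal $c$. Starting from the best $m$ entries of $X$, raise the top $j$ first to $M$ and then to $c$. Monotonicity and (5) give
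$$\Psi(X')\ge\Psi(X)+L\min(r/m,1)\,(c-M).$$

*Case $M>c$.* The coordinates of $\mathbb E[X'\mid X]$ satisfy
$$X_{ij}-\frac{r_i}N(X_{ij}-c)\ge X_{ij}-\min(r/N,1)(M-c).$$
Jensen's inequality and (4) give
$$\mathbb E[\Psi(X')\mid X]\ge\Psi(X)-L\min(r/N,1)\,(M-c).$$

Combining the two cases with (2),
$$\mathbb E\Psi(X')-\mathbb E\Psi(X)\ge L\big[\kappa\min(r/m,1)-\min(r/N,1)\big]\,\mathbb E(M-c)_+ .$$
The bracket is nonnegative because $\kappa\ge1$ and $\kappa/m\ge1/N$.

Thus the speculative beams $x^k$ satisfy $\mathbb EW_k(x^k)\ge\mathbb EW_{k-1}(x^{k-1})-\mathbb Ee_k$. Sum over $k$ and use $W_0(x^0)=J(P)$. ∎

### A.4 Proof for Theorem 4.6

For (a), fill every slot with a draft whose node score equals the threshold.

For (b) and (c), use steps of score zero to fill the beam, followed by one step of independent fair Bernoulli scores. With positive probability, the beam is now $(1,0,\dots,0)$. Call its first node the leader. Two steps remain. Drafts pass the threshold only on this event and only at the first of these two steps. It suffices to show a loss there.

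**The last step.** Each thought independently scores $(1+2\delta)B+\delta U$. Here $\delta\in(0,1)$, $U$ is uniform on $[0,1]$, and $B$ is an independent Bernoulli variable with $\Pr(B=0)^N=s\in(0,1)$.

The value of a beam before this step is $W(x)=\mathbb E\max_i(x_i+G_i)$, where the family maxima $G_i$ are i.i.d. and atomless. So $W$ is symmetric, differentiable and 1-Lipschitz in the maximum norm. If an integer vector $x$ attains its maximum $\ell$ times, then
$$W(x)=\max_ix_i+1-s^\ell+O(\delta).\tag{6}$$

Let $x^\circ=\mathbf 1_{[N]}\in\mathbb R^b$. For $0\le t\le\delta$,
$$W(x^\circ+t\mathbf 1_{[N]})=W(x^\circ)+t(1-s^N+s^b).\tag{7}$$
Indeed, the first $N$ nodes lose exactly when none of their children has $B=1$ and some other child does.

**Part (b).** At the preceding step, each family scores all zeros with probability $1-\varepsilon$. Otherwise, one uniformly chosen child scores $1$ and its siblings score $-1$. Then $\mathbb EM=1+\varepsilon$. Accept one draft under the leader, with node score $\mathbb EM$. There are three contributions to the change in value.

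- If all families score zero, (7) and symmetry give a gain of $\varepsilon(1-s^N+s^b)/N+o(\varepsilon)$.
- With probability $\varepsilon+O(\varepsilon^2)$, only the leader's family is nonzero, and the beam would be $(2,0,\dots,0)$. With conditional probability $1/N$, the draft replaces the best node. By (6), this loses $1+O(\delta+\varepsilon)$. Otherwise, the change is $O(\delta+\varepsilon)$.
- The remaining events contribute $O(\varepsilon^2)$. Either two families are nonzero, or one other family is nonzero and the replacement moves a score by only $\varepsilon$.

The total is
$$\frac\varepsilon N\big(s^b-s^N+O(\delta)\big)+o(\varepsilon).$$
Since $b>N$, this is negative when first $\delta$ and then $\varepsilon$ are chosen small.

**Part (c).** Instead use independent Bernoulli$(\varepsilon/N)$ scores, so that $\mathbb EM=1+\varepsilon+O(\varepsilon^2)$. Accept all $N$ drafts under the leader, each with node score $\mathbb EM$.

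If all scores are zero, (7) gives a gain of $\varepsilon(1-s^N+s^b)+O(\varepsilon^2)$. With probability $\varepsilon+O(\varepsilon^2)$, the only nonzero score is in the leader's family. By (6), the value then falls from $3-s$ to $2-s^N$, up to $O(\delta+\varepsilon)$. Other events again contribute $O(\varepsilon^2)$. The total is
$$\varepsilon\big(s+s^b-2s^N+O(\delta)\big)+o(\varepsilon).$$
The polynomial vanishes at $s=1$, where its derivative is $1+b-2N>0$. It is therefore negative for $s$ slightly below $1$. Choose such an $s$, then small $\delta$, then small $\varepsilon$. ∎

### A.5 Proof for Corollary 5.1

Shifting each step and rescaling, assume $\mu_k=0$ and $\sigma=1$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

Consider a standard normal that is redrawn once if it falls below its $\rho$-quantile. Its distribution function is
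$$H=\max\{\rho\Phi,\ 1-(1+\rho)\bar\Phi\}.$$
Regenerating from $P_k$ stochastically dominates regenerating from $Q_k$, so $S_k^{-1}\ge H^{-1}-\Delta$.

For $x\ge0$, we have $\varphi(x)/\bar\Phi(x)\le(x+\sqrt{x^2+4})/2$ (Birnbaum, 1942). For $x<0$, this ratio is at most $2\varphi(x)<1$. Hence the slopes of $\ln\Phi$ and $\ln\bar\Phi$ are at most $|x|+1$ in absolute value.

Fix $z$ and put $\tau=\ln(1+\rho)/(|z|+2)\le1$. The slope bound gives
$$\Phi(z+\tau)\le(1+\rho)\Phi(z),\qquad(1+\rho)\bar\Phi(z+\tau)\ge\bar\Phi(z).$$
Since $\rho(1+\rho)\le1$, we obtain $H(z+\tau)\le\Phi(z)$. Thus $H^{-1}(\Phi(z))\ge z+\tau$.

Write $Z_k^*=\Phi^{-1}(U_k^*)$. Theorem 4.2(a) and Jensen's inequality yield
$$\frac{J(S)-J(P)}K\ge\frac{\ln(1+\rho)}{2+K^{-1}\sum_k\mathbb E|Z_k^*|}-\Delta .$$
Finally, $\sum_k|Z_k^*|$ is at most the maximum of the $(2N)^K$ signed path sums in the complete tree. Each has law $\mathcal N(0,K)$, so this maximum has mean at most $K\sqrt{2\ln(2N)}$. Under the stated condition on $\rho$, the right-hand side is nonnegative. ∎
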